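# Causal Regression Bounds from a Single Variance: A Short Proof and a Sharp Observable Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Csillag, Struchiner and Goedert (2024) bound the loss of a causal regression model by its observable loss plus a term measuring the departure from a randomized trial, allowing for hidden confounding and failures of positivity. Their proof goes through a variational change-of-measure inequality and the computation of a density ratio. We prove their theorem in full with the tower rule and the expansion of one variance, which turns out to be the exact slack in the bound. Their observable bound on the departure term then takes one more line. It also improves: the Brier score disappears, the remaining term is halved, and the result is sharp.

## 1. Introduction

Causal regression uses covariates $X$ to predict the outcome $Y^a$ that a subject would have under treatment $a\in\{0,1\}$. This outcome is recorded only for subjects whose actual treatment is $T=a$. A model is therefore evaluated on a selected part of the population, and the selection may depend on unobserved confounders $U$.

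How much larger can the loss be on the whole population? The main theorem of Csillag, Struchiner and Goedert (2024), henceforth CSG, bounds the excess by $\lambda\Delta+\sigma^2/4\lambda$ for every $\lambda>0$. Here $\sigma^2$ is the variance of the loss, and $\Delta$ is the variance of a reweighted propensity score $r$. We prove it by computing the difference between the two sides.

**Theorem 1.1 (Informal).** *For every loss and every $\lambda>0$,*

$$
\underbrace{\mathbb E[w\cdot\mathrm{Loss}\mid T=a]+\lambda\Delta+\frac{\sigma^2}{4\lambda}}_{\text{bound of CSG}}
-\underbrace{\mathbb E[\mathrm{Loss}]}_{\text{complete loss}}
=\frac{\operatorname{Var}(\mathrm{Loss}+2\lambda r)}{4\lambda}\ \ge\ 0 .
$$

Since $\Delta$ depends on $U$, CSG also prove that $\Delta\le 2B(\nu)+2D$. Here $B(\nu)$ is a weighted Brier score of a propensity model $\nu$, and $D$ is an observable measure of imbalance. The propensity model is unnecessary.

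**Theorem 1.2 (Informal).** *We have $\Delta\le D$, and no smaller bound follows from the distribution of the observed data.*

This note contributes:

- A self-contained proof of the main theorem of CSG (their Theorem 1.1, formally Theorem 2.3), with the same hypotheses and constants.
- A one-line proof of a sharp form of their observable bound (their Theorem 1.2, formally Theorem 2.4).
- The resulting bounds for finite samples and meta-learners, with no propensity model to fit.

**Related work.** Earlier generalization bounds for causal regression use integral probability metrics (Johansson et al., 2022). CSG instead use a $\chi^2$ inequality of Ohnishi and Honorio (2021), which is derived from the variational representation of Ruderman et al. (2012). Once optimized over $\lambda$, it is the classical inequality of Hammersley (1950) and Chapman and Robbins (1951), henceforth HCR. Liu et al. (2026) obtain change-of-measure inequalities for events by data processing.

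Our ingredients are classical. Writing selection bias as a covariance is an idea from survey sampling (Bethlehem, 1988; Meng, 2018), and Meng (2022) treats weighted samples. Schouten et al. (2009) combine it with Cauchy–Schwarz, and also bound the variance of response propensities by that of the response indicator. Related bias formulas underlie the sensitivity analyses of Shen et al. (2011) and Huang and Pimentel (2022). Jung and Kang (2026) bound $f$-divergences between observational and interventional outcome laws by a function of the propensity score; their $\chi^2$ case is a counterpart of Theorem 1.2 conditional on $X$. Expanding a nonnegative square is the first step of the usual proof of Cauchy–Schwarz. What we add is a direct derivation of both theorems of CSG from these ideas. Section 2.3 compares it with the available alternatives.

## 2. Direct Bounds for Causal Regression

We work under the assumptions of CSG. Fix $a$ with $p=\mathbb P[T=a]>0$, and suppose that:

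- *(Consistency)* $Y=Y^a$ whenever $T=a$.
- *(Ignorability given $X,U$)* $(Y^1,Y^0)\perp\!\!\!\perp T\mid X,U$.
- *(Normalized weights)* $w\ge0$ and $\mathbb E[w(X)\mid T=a]=1$.

Positivity is not assumed. The proof uses two random variables.

**Definition 2.1.** The *weighted indicator* and the *weighted propensity* are

$$
R=w(X)\frac{\mathbb 1[T=a]}{p},\qquad r=w(X)\frac{\mathbb P[T=a\mid X,U]}{p}.
$$

In this notation, the three quantities that appear in the bounds of CSG are

$$
\Delta=\mathbb E[(r-1)^2],\qquad D=\mathbb E[(R-1)^2],\qquad B(\nu)=\mathbb E\big[(R-w(X)\nu(X)/p)^2\big].
$$

Ignorability gives $\mathbb P[T=a\mid X,U,Y^a]=\mathbb P[T=a\mid X,U]$. Multiplying by $w(X)/p$, we get

$$
r=\mathbb E[R\mid X,U,Y^a].\tag{1}
$$

### 2.1. Outcome regression

Let $L=\varphi(X,Y^a)$ for a measurable real function $\varphi$. For a model $h$ and a loss $\ell$, the choice is $\varphi(x,y)=\ell(y,h(x))$. We may assume that $\sigma^2=\operatorname{Var}(L)$ and $\Delta$ are finite, since otherwise the bound is vacuous.

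By (1), $\mathbb E[R|L|]=\mathbb E[r|L|]<\infty$, and the tower rule gives

$$
\mathbb E[r]=\mathbb E[R]=1,\qquad
\mathbb E[rL]=\mathbb E[RL]=\mathbb E[w(X)\varphi(X,Y)\mid T=a].\tag{2}
$$

The last equality is consistency. In particular, $\operatorname{Var}(r)=\Delta$ and $\operatorname{Cov}(r,L)=\mathbb E[rL]-\mathbb E[L]$. Hence, for $\lambda>0$,

$$
0\ \le\ \frac{\operatorname{Var}(L+2\lambda r)}{4\lambda}
\ =\ \frac{\sigma^2}{4\lambda}+\mathbb E[rL]-\mathbb E[L]+\lambda\Delta .\tag{3}
$$

Substituting (2) into (3) completes the proof of the main theorem.

**Theorem 2.2 (Outcome regression; CSG, Theorem 2.3).** *For every $\varphi$, in particular for $\varphi(x,y)=\ell(y,h(x))$, and every $\lambda>0$,*

$$
\mathbb E[\varphi(X,Y^a)]\ \le\ \mathbb E[w(X)\varphi(X,Y)\mid T=a]
+\lambda\underbrace{\mathbb E\left[\left(w(X)\frac{\mathbb P[T=a\mid X,U]}{\mathbb P[T=a]}-1\right)^2\right]}_{\Delta}+\frac{\sigma^2}{4\lambda},
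$$

*where $\sigma^2=\operatorname{Var}[\varphi(X,Y^a)]$.*

By (3), a finite bound is attained exactly when $L+2\lambda r$ is almost surely constant. Replacing $\varphi$ by $-\varphi$ gives the corresponding lower bound.

We next remove the dependence of $\Delta$ on $U$. By (1) and Jensen's inequality,

$$
(r-1)^2\le\mathbb E[(R-1)^2\mid X,U,Y^a].
$$

Taking expectations proves the second theorem.

**Theorem 2.3 (Observable bound).** *We have $\Delta\le D$. In particular, $\Delta\le 2B(\nu)+2D$ for every $\nu$, which is Theorem 2.4 of CSG.*

This is sharp for every distribution of the observed data. Indeed, the choice $U=T$ always satisfies ignorability, leaves the observed data unchanged, and gives $r=R$, so that $\Delta=D$. It describes a hidden variable that determines treatment, as in the Confounded ACIC16 experiment of CSG.

The Brier score does carry information about $\Delta$, but from below. If $D<\infty$, then $r$ is the orthogonal projection of $R$ onto the square-integrable functions of $(X,U)$. Thus $D-\Delta=\mathbb E[(R-r)^2]\le B(\nu)$, and

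$$
D-B(\nu)\ \le\ \Delta\ \le\ D .
$$

For finite samples, let $(X_i,T_i,Y_i)_{i=1}^n$ be i.i.d., with $n_a$ observations in arm $a$. Set

$$
\widehat D=\frac1n\sum_{i=1}^n\left(w(X_i)\frac{\mathbb 1[T_i=a]}{p}-1\right)^2 .
$$

Write $\mathfrak R_m$ for the Rademacher complexity of $m$ draws from arm $a$, defined in Appendix A.3. Bounds are read as $+\infty$ when $n_a=0$.

**Corollary 2.4 (PAC bound for outcome regression).** *Suppose $0\le\ell\le M$ and $w\le w_{\max}$, and let $K=\max\{1,(w_{\max}/p-1)^2\}$. Fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\begin{aligned}
\mathbb E[\ell(Y^a,h(X))]\le{}&\frac1{n_a}\sum_{T_i=a}w(X_i)\ell(Y_i,h(X_i))+\lambda\widehat D+\frac{M^2}{16\lambda}+2\mathfrak R_{n_a}(w\cdot\ell\circ\mathcal H)\\
&+Mw_{\max}\sqrt{\frac{\log(2/\delta)}{2n_a}}+\lambda K\sqrt{\frac{\log(2/\delta)}{2n}} .
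\end{aligned}
$$

The proof is in Appendix A.3. This bound is term by term at most that of Corollary 2.5 of CSG, once the factors of $\lambda$ there are corrected as explained in that appendix.

### 2.2. Causal meta-learners

We now turn to the treatment effect $Y^1-Y^0$ and the meta-learners of Künzel et al. (2019). The reduction to outcome regression is that of CSG, and we include it for completeness. It uses their condition on the loss.

**Assumption 2.5.** The loss has the form $\ell(y,\hat y)=\psi(y-\hat y)$, and for some $C>0$ we have $\psi(u\pm v)\le C(\psi(u)+\psi(v))$ for all $u,v$.

Give each arm its own normalized weight $w^a$, with corresponding $\Delta_a$ and $D_a$. Denote the bound of Theorem 2.2 by

$$
\Gamma_a(\varphi,\lambda)=\mathbb E[w^a(X)\varphi(X,Y)\mid T=a]+\lambda\Delta_a+\frac{\operatorname{Var}[\varphi(X,Y^a)]}{4\lambda}.
$$

By Theorem 2.3, $\Delta_a$ can be replaced by $D_a$ in both propositions below. Their proofs are in Appendix A.2.

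#### 2.2.1. T-learners and S-learners

These learners predict the effect by a difference $h^1-h^0$ of outcome models.

**Proposition 2.6 (CSG, Proposition 2.7).** *Let $\varphi_a(x,y)=\psi(y-h^a(x))$. Under Assumption 2.5, for all $\lambda_1,\lambda_0>0$,*

$$
\mathbb E[\ell(Y^1-Y^0,h^1(X)-h^0(X))]\le C\big(\Gamma_1(\varphi_1,\lambda_1)+\Gamma_0(\varphi_0,\lambda_0)\big).
$$

#### 2.2.2. X-learners

An X-learner also fits $\tau^1$ to $Y^1-h^0$ and $\tau^0$ to $h^1-Y^0$. It predicts $e\tau^1+\bar e\tau^0$, where $e$ is a function of the covariates and $\bar e=1-e$. Suppressing the argument $x$, its four component losses are

$$
\begin{aligned}
\varphi_1&=\psi\big(\bar e\,(y-h^1)\big),&\varphi_2&=\psi\big(e\,(y-h^0)\big),\\
\varphi_3&=\psi\big(e\,(y-h^0-\tau^1)\big),&\varphi_4&=\psi\big(\bar e\,(h^1-y-\tau^0)\big).
\end{aligned}
$$

They belong to the arms $(a_1,a_2,a_3,a_4)=(1,0,1,0)$.

**Proposition 2.7.** *Under Assumption 2.5, for all $\lambda_1,\dots,\lambda_4>0$,*

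$$
\mathbb E[\ell(Y^1-Y^0,e\tau^1+\bar e\tau^0)]\le C^2\sum_{j=1}^4\Gamma_{a_j}(\varphi_j,\lambda_j).
$$

This is the bound established by the proof of Proposition 2.9 of CSG. Their printed statement writes the variance terms differently, notably without the factors $e$ and $\bar e$.

### 2.3. Comparison with other proofs

The only earlier proof of Theorem 2.2 that we know is the original. It constructs a reweighted distribution and computes its density by factoring conditional laws and applying Bayes' rule. It then rescales an inequality obtained from a variational problem over densities.

The shortest alternative we can assemble from the literature replaces the variational inequality by HCR. Written out, that route expresses the gap between the two losses as a covariance, applies Cauchy–Schwarz to bound it by $\sigma\sqrt\Delta$, and then applies the AM–GM inequality to reach $\lambda\Delta+\sigma^2/4\lambda$. The last two steps cancel: Cauchy–Schwarz comes from optimizing (3) over $\lambda$, and AM–GM puts $\lambda$ back.

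| Step | CSG | Via HCR | This note |
|---|---|---|---|
| Relate the two losses | Reweighted law and its density | Reweighted law and its density | Tower rule |
| Bound the gap | Variational representation, its $\chi^2$ case, rescaling | Covariance identity, Cauchy–Schwarz, AM–GM | Expand one variance |

The observable bound shortens as well. CSG insert $R$ by a relaxed triangle inequality and then use the optimality of the true propensity for the Brier score. We only apply Jensen's inequality to (1), which is already in hand.

## 3. Examples

Two exact calculations illustrate the bounds. In both, $w\equiv1$, $0<p<1$, and $T$ is independent of $X$. Then $D=(1-p)/p$. The best propensity model is $\nu\equiv p$, for which $B(\nu)=D$. So the observable bound of CSG on $\Delta$ is at least $4D$, four times that of Theorem 2.3.

**Randomized trial.** Suppose $T$ is independent of $(X,U)$. Then $r=1$ and $\Delta=0$. The slack in (3) is $\sigma^2/4\lambda$, which vanishes as $\lambda\to\infty$.

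**Hidden confounding.** Take $U=T$, $Y^a=\mathbb 1[T\ne a]$, $h\equiv0$ and the absolute loss. The observed loss is $0$, the complete loss is $1-p$, and $\sigma^2=p(1-p)$. At $\lambda=p/2$ we have $L+2\lambda r=1$, and

$$
\lambda D+\frac{\sigma^2}{4\lambda}=\frac{1-p}{2}+\frac{1-p}{2}=1-p .
$$

Thus Theorems 2.2 and 2.3 hold with equality simultaneously.

## 4. Conclusion

Both theorems of CSG follow from the fact that the weighted propensity is a conditional expectation of the weighted indicator. This conditioning preserves the covariance with the loss, so the main bound becomes the nonnegativity of a variance. It also cannot increase variance, which gives the sharp observable bound. As in the original work, $\sigma^2$ remains unobservable and must be controlled by an assumption such as boundedness of the loss.

## A. Theoretical Results

Theorems 2.2 and 2.3 were proved in full in Section 2.1. This appendix derives their consequences.

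### A.1. Change of measure

The lemma from which CSG start, their Lemma 2.2, is a special case of Theorem 2.2. Given probability measures $Q\ll P$, let $X\sim P$, let $T$ be an independent fair coin, and let $U,Y^0,Y^1$ be constant. With $w=\mathrm dQ/\mathrm dP$, we have $r=w(X)$ and $\Delta=\chi^2(Q\Vert P)$. Taking $\varphi(x,y)=\pm\phi(x)$ gives

$$
|\mathbb E_P\phi-\mathbb E_Q\phi|\le\lambda\,\chi^2(Q\Vert P)+\frac{\operatorname{Var}_P\phi}{4\lambda}.
$$

### A.2. Bounds in expectation

*Proof of Proposition 2.6.* The prediction error is $(Y^1-h^1)-(Y^0-h^0)$. By Assumption 2.5, the loss is at most $C(\varphi_1(X,Y^1)+\varphi_0(X,Y^0))$. Apply Theorem 2.2 to each term. ∎

*Proof of Proposition 2.7.* Since $e+\bar e=1$, the prediction error $Y^1-Y^0-e\tau^1-\bar e\tau^0$ equals

$$
\big[\bar e(Y^1-h^1)-e(Y^0-h^0)\big]+\big[e(Y^1-h^0-\tau^1)+\bar e(h^1-Y^0-\tau^0)\big].
$$

Apply Assumption 2.5 to the two brackets and then within each bracket. The loss is then at most $C^2\sum_j\varphi_j(X,Y^{a_j})$. Apply Theorem 2.2 to each term. ∎

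### A.3. Finite-sample bounds

For i.i.d. $Z_1,\dots,Z_m$ and independent uniform signs $\varepsilon_i$, define

$$
\mathfrak R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\varepsilon_ig(Z_i).
$$

Suprema are assumed measurable. We use one standard result, rescaled from $[0,1]$ to $[0,b]$.

**Lemma A.1 (Mohri et al., 2018, Theorem 3.3).** *If the functions in $\mathcal G$ take values in $[0,b]$, then with probability at least $1-e^{-t}$, every $g\in\mathcal G$ satisfies*

$$
\mathbb E[g(Z)]\le\frac1m\sum_{i=1}^m g(Z_i)+2\mathfrak R_m(\mathcal G)+b\sqrt{\frac{t}{2m}} .
$$

A class with one member has complexity zero. The next statement covers outcome regression and the meta-learners together. A subscript on $R$, $\widehat D$ or $K$ indicates the arm.

**Corollary A.2.** *For $j=1,\dots,J$, fix an arm $a_j$, a number $\lambda_j>0$, and a class $\Phi_j$ of functions with values in $[0,M]$. Suppose the weights are at most $w_{\max}$, and let $t=\log((J+1)/\delta)$. With probability at least $1-\delta$, all choices of $\varphi_j\in\Phi_j$ satisfy*

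$$
\begin{aligned}
\sum_j\mathbb E[\varphi_j(X,Y^{a_j})]\le\sum_j\Bigg(&\frac1{n_{a_j}}\sum_{T_i=a_j}w^{a_j}(X_i)\varphi_j(X_i,Y_i)+\lambda_j\widehat D_{a_j}+\frac{M^2}{16\lambda_j}\\
&+2\mathfrak R_{n_{a_j}}(w^{a_j}\Phi_j)+Mw_{\max}\sqrt{\frac{t}{2n_{a_j}}}+\lambda_jK_{a_j}\sqrt{\frac{t}{2n}}\Bigg).
\end{aligned}
$$

*Proof.* A variable $L\in[0,M]$ has $\operatorname{Var}(L)\le\mathbb E[(L-M/2)^2]\le M^2/4$. So Theorems 2.2 and 2.3 give

$$
\mathbb E[\varphi_j(X,Y^{a_j})]\le\mathbb E[w^{a_j}(X)\varphi_j(X,Y)\mid T=a_j]+\lambda_jD_{a_j}+\frac{M^2}{16\lambda_j}.
$$

Conditionally on $T_1,\dots,T_n$, the observations in arm $a_j$ are i.i.d. from the law of $(X,Y)$ given $T=a_j$. For each $j$, Lemma A.1 with $b=Mw_{\max}$ therefore bounds the first term uniformly over $\Phi_j$, except with probability $e^{-t}$.

Apply the lemma once more, on the whole sample, to the single function $\sum_j\lambda_j(R_{a_j}-1)^2$. It takes values in $[0,\sum_j\lambda_jK_{a_j}]$, has mean $\sum_j\lambda_jD_{a_j}$, and has sample mean $\sum_j\lambda_j\widehat D_{a_j}$. A union bound over the $J+1$ failure events finishes the proof. ∎

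Corollary 2.4 is the case $J=1$. Combined with Appendix A.2, the cases $J=2$ and $J=4$ give finite-sample bounds for T-/S-learners and X-learners, after multiplication by $C$ and $C^2$ respectively.

**The factors of $\lambda$ in Corollary 2.5 of CSG.** Two corrections are needed to compare that statement with Corollary 2.4.

First, it has a factor $\lambda$ both inside and in front of $\widehat\Delta$, while its proof has only one. The version with both is false. To see this, use the second example of Section 3 with $p=1/2$ and $Y^a=\tfrac12\mathbb 1[T\ne a]$. Take $M=1/2$, $\lambda=1/8$, and the singleton classes $h\equiv0$ and $\nu\equiv1/2$. The printed bound tends to $4\lambda^2+M^2/(16\lambda)=3/16$ as $n\to\infty$, whereas the complete loss is $1/4$.

Second, their concentration step is applied to a variable multiplied by $2\lambda$. It therefore yields the coefficient $2\lambda\,C(w_{\max})$, where $C(w_{\max})=(w_{\max}/p)^2+K$, in place of the printed $C(w_{\max})$.

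Relative to the corrected statement, Corollary 2.4 replaces $2\lambda\widehat D$ by $\lambda\widehat D$ and $2\lambda\,C(w_{\max})$ by $\lambda K$. It also drops two nonnegative terms: the empirical Brier score and the complexity of the propensity class.
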